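# Worst-Case Limits of Single-View Representation Learning with Stored Cluster Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

CoKe (Qian et al., CVPR 2022) learns representations from a single view of each of $N$ instances per epoch. Views from different epochs are linked only by a stored label with $K$ possible values. We study how far this design can be improved in a model with two latent classes and conditionally independent views. The learner has unlimited memory and computation, but its stored labels are its only identifiers for instances.

Suppose that one of $M$ balanced binary features has correlation $\rho\in(0,1)$ with the class, where $\rho$ is fixed, and that every cluster must contain at least $\gamma\le N/(2K)$ instances. When $K,\gamma\to\infty$ and $K+\ln N=o(\ln M)$, we show that the minimax number of epochs is

$$(1+o(1))\,\frac{\ln M}{K\cdot\frac12\ln\frac1{1-\rho^2}}.$$

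The leading term does not depend on $N$, while two views succeed in one epoch once $N$ is a large multiple of $\ln M$. Hence a single view can cost a factor of order $N/K$, and without the size constraint no problem has a larger gap. We also prove lower bounds without size constraints for parities, for a sinusoidal neuron and for a Gaussian logistic model.

## 1. Introduction

Many methods for unsupervised representation learning exploit the agreement between augmented views of the same instance. Contrastive methods compare two views within one iteration. Cluster discrimination [2, 6] gives each instance a pseudo label and trains the encoder to predict it.

CoKe [21] makes the second approach especially light. In each epoch it draws one view of each instance, retrieves the label written in the previous epoch, and writes a new label by online k-means with a lower bound on the cluster sizes. Its authors regard this as using two views taken from different epochs, and they conclude that one view per epoch is enough. Their ImageNet experiments support this conclusion. Their theory covers the assignment step and the convergence of the objective, which leaves open how much a stored label can convey.

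Counting bits does not settle the question. The label table holds $N\log_2K$ bits, and labels may be chosen after inspecting all the data. A better clustering rule, loss or encoder might therefore make one view nearly as informative as two. We show that this is impossible, using a model with two latent classes.

First, we find the exact worst-case rate for learning one of $M$ binary features with many large clusters, when $\ln M$ dominates $K$ and $\ln N$ (Theorem 1). Each cluster supplies $\frac12\ln\frac1{1-\rho^2}$ nats per epoch, however many instances it contains. The rate is attained by a learner that keeps its initial random labels for almost all of its epochs. In this worst case, no assignment rule improves the leading constant.

Second, we give a finite-sample bound that needs no size constraint and only requires the candidate signals to be nearly uncorrelated (Theorem 2). It applies to a sinusoidal neuron on Gaussian inputs. It also applies to parities, which two views learn in polynomial time.

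Finally, we study a logistic model in dimension $d$, where updating the labels is very effective. With $N=\alpha d$ instances and $\alpha$ a large constant, two views need one epoch, while $2\le K\le d^{0.99}$ labels need $\Theta(\ln d)$ epochs (Theorem 3).

## 2. Related Work

We are not aware of an earlier lower bound for learning with repeatedly rewritten labels. The closest work concerns multi-view learning and shuffled data.

### 2.1. Learning from Multiple Views

Conditionally independent views go back to Blum and Mitchell [5] and underlie the analysis of contrastive learning in [1]. These works assume that paired views are available. Blum and Mitchell showed that a weak predictor on one view yields noisy labels for the other, and the last stage of our algorithm uses their idea.

Detecting correlations has been studied under limits on memory or communication [9, 12, 22], and Feldman and Ghazi [11] compared queries on tuples with queries on single examples. Our learner may keep every view it has seen, so these bounds do not apply to it. We do borrow the argument of [22] that a short message says little about most of many independent coordinates. The recursion behind Theorem 3 is modeled on the query lower bounds for PCA in [23].

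### 2.2. Learning from Shuffled Data

In the broken sample problem [3, 15], two correlated samples are observed without their pairing. Under spectral conditions the likelihood ratio has a bounded second moment for all sample sizes, and the remaining information lies in Gaussian fluctuations. Han and Niles-Weed [13] proved related bounds for permutation mixtures through permanents, and our Lemma 1 is in the spirit of their method. These results explain why one *fixed* cluster carries a bounded amount of information.

Supervised analogues include learning from label proportions [18] and learning with hidden correspondences chosen independently of the sample [7]. Adaptively chosen bags can help considerably [14].

In our setting the learner rebuilds the clusters in every epoch from all views seen so far, and it can accumulate evidence in the labels. Our contribution is to control this adaptivity. Theorems 1 and 2 give settings where it brings little, and Theorem 3 gives one where it amplifies the signal geometrically.

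## 3. Main Results

### 3.1. Model for Clustering-Based Methods

Let $D$ be a distribution on a space of views. Inner products and norms of functions are taken in $L^2(D)$. A *signal* is a function $\varphi$ with values in $[-1,1]$ and mean zero.

There are $N$ instances with independent uniform classes $z\in\{\pm1\}$, which stay fixed during training. A view of an instance of class $z$ has law $(1+z\varphi)D$, and all views are independent given the classes. Thus a single view has law $D$, and $E[z\mid x]=\varphi(x)$.

Let $1\le K\le N$. A **$K$-label learner** starts with all labels equal to 1. In each epoch:

1. The instances are put in a fresh uniformly random order.
2. For each position, the learner receives a fresh view and the stored label of that instance.
3. After seeing the whole epoch, the learner writes a new label in $\{1,\dots,K\}$ for each position.

The learner may be randomized, remembers everything and has unlimited computation. It is **$\gamma$-constrained** if, whatever it observes, it writes every label at least $\gamma$ times in every epoch, where $\gamma$ is an integer.

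Single-view CoKe with one clustering head and no label averaging is a $K$-label learner for any encoder, loss and optimizer, because it uses the image id only to read and write the label. Its default target for the minimal cluster size is $0.4N/K$.

A representation spans a space $V\subset L^2(D)$. We evaluate it by the best linear probe,

$$R^2(V)=1-\min_{f\in V}E(z-f(x))^2=\|\Pi_V\varphi\|^2,$$

where $\Pi_V$ is the orthogonal projection onto $V$. Two elementary facts serve as baselines.

**Proposition 1.**

*(i) Let $\mathcal F$ be a finite set of signals. Given two views of each of $n$ instances, one can select $\hat f\in\mathcal F$ such that, with probability at least $3/4$,*
$$\langle\hat f,\varphi\rangle^2\ge\max_{f\in\mathcal F}\langle f,\varphi\rangle^2-\sqrt{8\ln(8|\mathcal F|)/n}.$$

*(ii) For $K\ge3$ and $n\le N$, an unconstrained $K$-label learner can collect two paired views of each of $n$ random instances in $1+\lceil n/(K-2)\rceil$ epochs.*

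Part (ii) uses no property of the view distribution. One two-view epoch can therefore always be simulated by $O(N/K)$ single-view epochs. We now show that this simulation is optimal in order. All proofs are in the appendix.

### 3.2. Capacity of Stored Labels

Fix $\rho\in(0,1]$. A *problem of size $M$* consists of a distribution $D$ and a set $H$ of $M$ functions with values $\pm1$ and mean zero, both known to the learner. The signal is $\varphi=\rho h^*$ for an unknown $h^*\in H$.

A learner *succeeds* if, for every $h^*$, it outputs a one-dimensional representation with $R^2\ge\rho^2/4$ with probability at least $3/4$. Let $T^*$ be the least $T$ such that every problem of size $M$ has a successful $\gamma$-constrained $K$-label learner with $T$ epochs. Define

$$c=\begin{cases}\frac12\ln\frac1{1-\rho^2},&\rho<1,\\[2pt] \frac12\ln\frac NK,&\rho=1.\end{cases}$$

**Theorem 1.** *Fix $\rho\in(0,1]$. Suppose that $K\to\infty$, $\gamma\to\infty$, $\gamma\le N/(2K)$ and $Kc+\ln N=o(\ln M)$. Then*

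$$T^*=(1+o(1))\,\frac{\ln M}{Kc}.$$

*Moreover, for every fixed $\varepsilon\in(0,1)$ there are problems on which every $\gamma$-constrained learner with at most $(1-\varepsilon)\ln M/(Kc)$ epochs attains $R^2\ge\rho^2/4$ with probability $o(1)$, when $h^*$ is uniform.*

**Remark.** By Proposition 1(i), two views succeed in one epoch when $N\ge15\ln(8M)/\rho^4$. For $\rho<1$ and $N$ of this order, a single view needs $\Theta(N/K)$ epochs. Increasing $N$ to any size $M^{o(1)}$ leaves the leading term of $T^*$ unchanged.

Algorithm 1 attains the bound for $\rho<1$. A random cluster has a small chance imbalance between the classes, and the true feature reproduces this imbalance in every epoch. The algorithm detects this with the score

$$\mathrm{sc}(\mu,y)=\frac{y^2}2-\frac{(y-\mu)^2}{2(1-\rho^2)}.$$

> **Algorithm 1: Learning with Frozen Labels**
>
> **Input:** class $H$, number of epochs $T$, clipping level $A$, number of refinement rounds $J$.
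>
> 1. Label the first epoch cyclically by $1,\dots,K$, and keep these labels for $T$ epochs. Let $n_k$ be the size of cluster $k$.
> 2. Let $Y_{t,k}(h)$ be the sum of $h$ over the views of cluster $k$ in epoch $t$, divided by $\sqrt{n_k}$. Let $\bar Y_{t,k}(h)$ be the mean of $Y_{1,k}(h),\dots,Y_{t-1,k}(h)$ clipped to $[-A,A]$, with $\bar Y_{1,k}=0$.
> 3. Choose $\hat h\in H$ to maximize $S(h)=\sum_{t,k}\mathrm{sc}(\bar Y_{t,k}(h),Y_{t,k}(h))$.
> 4. Run $J$ rounds of two epochs. In the first epoch, label the first $K\gamma$ arrivals cyclically, and give each other arrival label 1 if $\hat h(x)=1$ and label 2 otherwise. In the second, give each view weight $+1$, $-1$ or $0$ according to whether its stored label is 1, 2 or neither, and relabel cyclically.
> 5. **Return** the $h\in H$ whose weighted sum over these views has the largest absolute value.

### 3.3. Nearly Uncorrelated Signals

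The hard problem in Theorem 1 has $M$ independent features. The next bound needs only pairwise correlations, so it covers models with short descriptions. It also allows clusters of any size.

**Theorem 2.** *Draw the signal $\varphi_u$ from a prior with $\|\varphi_u\|^2\le\lambda\le1$. Suppose that two independent draws satisfy $\Pr(|\langle\varphi_u,\varphi_{u'}\rangle|>\eta)\le p$. For $\delta\in(0,1)$ put*

$$\Gamma=TK\min\Big\{\frac{\lambda}{1-\lambda}\Big(1+\frac2\delta\Big),\ \frac2\delta+\frac12\ln\frac{eN}K\Big\},\qquad \zeta=\eta+pe^\Gamma,$$

*where the first entry is infinite if $\lambda=1$. If $\zeta\le1/(4TN^3)$, then every $K$-label learner that outputs a representation of dimension at most $m$ after $T$ epochs satisfies*

$$\Pr(R^2\ge\varepsilon)\le\delta+\sqrt{m\zeta}/\varepsilon\qquad\text{for all }\varepsilon>0.$$

**Corollary 1.** *Let $d\ge1000$ and $d\le N\le e^{d/100}$. Consider either of the following settings.*

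*(a) $D$ is uniform on $\{\pm1\}^d$, $\varphi_u(x)=\prod_{i\in u}x_i$ for a uniform nonempty set $u$, and $T\le d/(K(9+\ln(N/K)))$.*

*(b) $D=\mathcal N(0,I_d)$, $\varphi_u(x)=\sin(\omega\, u^\top x)$ for a uniform unit vector $u$, $\omega^2=12\ln N$, and $T\le d/(100K)$.*

*Then every $K$-label learner with $T$ epochs and output dimension at most $N$ has $\Pr(R^2\ge1/N)\le\frac12+N^{-3/2}$.*

*In (a), one two-view epoch identifies $u$ in polynomial time with probability at least $1-2^{d-1-N}$. In (b), one two-view epoch gives $R^2\ge1/10$ with probability at least $3/4$ when $N\ge Cd\ln\ln N$, for an absolute constant $C$.*

**Remark.** The two-view learner in (b) uses only $O(d\ln\ln N)$ pairs. For $K\ge3$, Proposition 1(ii) turns it into a single-view learner with $O(1+d\ln\ln N/K)$ epochs. In this range the lower bound is tight up to the factor $\ln\ln N$.

### 3.4. Linear Encoders

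When candidate signals are correlated, a poor encoder already writes slightly informative labels, and these can train a better encoder. We determine the speed of this process in the logistic model

$$D=\mathcal N(0,I_d),\qquad\varphi_u(x)=\tanh(u^\top x),\qquad\|u\|=1.$$

A learner *recovers* $u$ if, for every $u$, it outputs a unit vector $\hat u$ with $|\hat u^\top u|\ge1/2$ with probability at least $3/4$. No size constraint is imposed.

**Theorem 3.** *Let $d\ge2$ and $N=\alpha d$ with $\alpha\ge1$. Every $K$-label learner that recovers $u$ in $T\ge1$ epochs has*

$$T\ge1+\frac{\ln\big(d/(11K\ln(eN/K))\big)}{\ln(77\alpha)}.$$

*There are absolute constants $C,\alpha_0,d_0$ such that, for $\alpha\ge\alpha_0$ and $d\ge d_0$, a 2-label learner recovers $u$ in at most $2+\ln(50d)/\ln(\alpha/C)$ epochs, and two views recover $u$ in one epoch.*

**Remark.** If $\alpha\to\infty$, $\alpha=d^{o(1)}$ and $2\le K=d^{o(1)}$, the optimal number of epochs is $(1+o(1))\ln d/\ln\alpha$. The optimal learner is a form of online 2-means that computes its center from new views and old labels.

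## 4. Conclusion

We have determined the worst-case cost of replacing a second view by a stored cluster label. The cost is a factor of order $N/K$ in epochs, with an exact constant for size-constrained learners in the regime of Theorem 1. A logarithmic cost remains even in a logistic model.

These are statements about synthetic distributions, and they do not predict accuracy on natural images. They also depend on the label alphabet being smaller than the data set. With several clustering heads, $K$ is the product of the head sizes. For CoKe's three-head configuration this product exceeds $N$, so our bounds do not apply to it. Treating that case would require a limit on the learner's own memory.

## A. Theoretical Analysis

### A.1. Preliminaries

In the lower bounds we condition on the learner's random seed. All estimates are uniform in the seed.

**Notation.** Index epoch $t$ by arrival position. Let $x_t,z_t,a_t,b_t$ be the vectors of views, classes, labels read and labels written. Take $z_0$ uniform and $b_0\equiv1$. Then

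$$(z_t,a_t)=(z_{t-1}\circ\pi_t,\ b_{t-1}\circ\pi_t)$$

for independent uniform permutations $\pi_t$. The transcript $\mathcal T_t=(a_s,x_s)_{s\le t}$ determines $b_t$.

For each nonempty cluster $\{j:a_{t,j}=k\}$, let $n_{t,k}$ be its size and $s_{t,k}$ the sum of $z_t$ over it. These numbers are determined by $(z_{t-1},b_{t-1})$. Given the past and $a_t$, the vector $z_t$ is uniform among sign vectors with these cluster sums. Put

$$W_t=\sum_k\frac{s_{t,k}^2}{n_{t,k}}=\|\Pi_{t-1}z_{t-1}\|^2,\qquad\Delta=K\ln\frac{eN}K.$$

Here $\Pi_t$ projects onto vectors that are constant on the clusters of $b_t$, so it has rank at most $K$.

**Reference law.** Let $P$ be the true law. Let $Q$ be the law of the same process when all views are independent draws from $D$, independent of the classes and permutations. Then

$$\frac{dP}{dQ}=\prod_{t,j}\big(1+z_{t,j}\varphi(x_{t,j})\big).$$

Under $Q$ the transcript depends on $\pi_t$ only through $a_t$. Given the transcript, $z_0,\pi_1,\dots,\pi_T$ are therefore independent, $z_0$ is uniform, and $\pi_t$ is uniform subject to $a_t=b_{t-1}\circ\pi_t$. We call this conditional law the *hidden chain*. It depends only on the labels.

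**Sums of signs.** Let $S$ be a sum of independent, possibly biased signs, with mean $\mu$ and variance $v>0$. Platonov's local limit theorem (see [20]) gives, for every integer $s$ of the right parity,

$$\Big|\sqrt v\,\Pr(S=s)-\sqrt{2/\pi}\,e^{-(s-\mu)^2/(2v)}\Big|\le C/\sqrt v.\tag{1}$$

The Wasserstein-1 distance between $(S-\mu)/\sqrt v$ and $\mathcal N(0,1)$ is also at most $C/\sqrt v$ [8].

Let $q_n$ be the mass function of a sum of $n$ fair signs. The standard binomial estimate [19, Ch. 10] gives $q_n(s)\ge(2n)^{-1/2}\exp(-n\,\mathrm{KL}(\frac{1+s/n}2\|\frac12))$. Bounding KL by $\chi^2$, we get $1/q_n(s)\le\sqrt{2n}\,e^{s^2/n}$. By concavity and the monotonicity of $k\ln(eN/k)$ on $[1,N]$, we have $\sum_k\ln(2n_{t,k})\le\Delta$. Hence

$$\sum_k\ln\frac1{q_{n_{t,k}}(s_{t,k})}\le\frac\Delta2+W_t.\tag{2}$$

**One cluster.** Let $z,z'\in\{\pm1\}^n$ be independent and uniform subject to having sums $s$ and $s'$. Expanding the product gives

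$$G_n(r;s,s'):=E\prod_{i}(1+rz_iz_i')=\sum_{j=0}^nr^j\kappa_j(s)\kappa_j(s').\tag{3}$$

Here $\kappa_j(s)=\binom nj^{-1/2}e_j(z)$, and $e_j$ is the elementary symmetric polynomial of degree $j$. The functions $\kappa_j$ are orthonormal under $q_n$.

**Lemma 1.** *Let $|r|\le\lambda\le1$ and $w=(s^2+s'^2)/(2n)$. Then $G_n(r;s,s')\le\sqrt{2n}\,e^w$. If $\lambda<1$, then also $G_n(r;s,s')\le\exp\big(\frac\lambda{1-\lambda}(1+w)\big)$.*

*Proof.* By (3) and Cauchy–Schwarz, it suffices to treat $r=\lambda$ and $s=s'$. The first bound follows from $G_n(\lambda;s,s)\le G_n(1;s,s)=1/q_n(s)$.

For the second, let $(a,b)$ be uniform on the unit sphere of $\mathbb C^2$. The monomials $a^{n-j}b^j$ are orthogonal, with squared norms $1/((n+1)\binom nj)$. Put $\bar z=s/n$. By the AM–GM inequality,

$$G_n(\lambda;s,s)=(n+1)E\prod_i|a+\sqrt\lambda z_ib|^2\le(n+1)E\big(|a|^2+\lambda|b|^2+2\sqrt\lambda\,\bar z\,\mathrm{Re}(a\bar b)\big)^n.$$

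The Hermitian form in parentheses has eigenvalues $\nu_1\ge1$ and $0\le\nu_2\le\lambda$. They satisfy $(\nu_1-1)(\nu_1-\lambda)=\lambda\bar z^2$, so $\nu_1\le1+\lambda\bar z^2/(1-\lambda)$. By unitary invariance, the right side equals

$$\sum_{j=0}^n\nu_1^{n-j}\nu_2^j\le\frac{\nu_1^n}{1-\lambda}\le\exp\Big(\frac{\lambda}{1-\lambda}\Big(\frac{s^2}n+1\Big)\Big).\qquad\square$$

### A.2. Proof of Proposition 1

(i) For $f$ of mean zero, $E[f(x)\mid z]=z\langle f,\varphi\rangle$. Two views therefore satisfy $E[f(x)f(x')]=\langle f,\varphi\rangle^2$. By Hoeffding's inequality, with probability at least $3/4$ all empirical means of $f(x)f(x')$ are within $\sqrt{2\ln(8|\mathcal F|)/n}$ of their expectations. Select the largest.

(ii) Let label 1 mean "unused" and label 2 mean "finished". In each epoch, give the labels $3,\dots,K$ to the first $K-2$ unused arrivals, or to all of them if fewer remain. In the next epoch these labels identify their second views, and those instances are marked finished. The selection depends only on the arrival orders. $\square$

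### A.3. Proof of Theorem 1: Lower Bound

Let $D$ be uniform on $\{\pm1\}^M$ and let $H$ consist of the coordinates. Take $T=\lfloor(1-\varepsilon)\ln M/(Kc)\rfloor$ and $\Lambda=M^{1-\varepsilon/2}$. A learner with fewer epochs can be padded to $T$.

Write $\mathcal A=(a_t,b_t)_{t\le T}$ for the label record and $y^h=(h(x_{t,j}))_{t,j}$. When $h^*=h$, the law $P_h$ of the transcript has density $L(\mathcal A,y^h)$ with respect to $Q$, where

$$L(\mathcal A,y)=E_{\text{hidden chain}}\prod_{t,j}(1+\rho z_{t,j}y_{t,j}).$$

For each $\mathcal A$, this function has mean one under uniform $y$.

**Step 1: removing adaptivity.** Under $Q$, the arrays $y^h$ are independent of each other and of the permutations. Given the permutations, $\mathcal A$ is determined by the $TN$ written labels. Hence

$$\sum_hI_Q(y^h;\mathcal A)\le I_Q(x;\mathcal A)\le TN\ln K.$$

Let $Q_h$ be the law of $(\mathcal A,y^h)$ under $Q$. Let $Q^\circ$ be the product of its marginals, which does not depend on $h$, and define the probability measure $P^\circ=L\cdot Q^\circ$.

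Put $g=L\mathbf 1\{L\le\Lambda\}$. The triangle inequality and the bound of squared Hellinger distance by KL divergence give

$$\Big|\sqrt{E_{Q_h}g}-\sqrt{E_{Q^\circ}g}\Big|\le\sqrt\Lambda\,\big\|\sqrt{Q_h}-\sqrt{Q^\circ}\big\|_2\le\sqrt{\Lambda\, I_Q(y^h;\mathcal A)}.$$

The two expectations are the probabilities $P_h(L\le\Lambda)$ and $P^\circ(L\le\Lambda)$. Since $TN\ln K=M^{o(1)}$,

$$\frac1M\sum_h\big|P_h(L\le\Lambda)-P^\circ(L\le\Lambda)\big|\le2\sqrt{\frac{\Lambda TN\ln K}M}=o(1).\tag{4}$$

**Step 2: factoring the likelihood.** Under $P^\circ$ the record $\mathcal A$ is drawn first and the hidden chain second. The $y_{t,j}$ are then independent signs with means $\rho z_{t,j}$. Condition on $\mathcal A$. Each $z_t$ is uniform on $\{\pm1\}^N$, and each nonempty cluster has size at least $\gamma$.

For cluster $k$ in epoch $t$, let $n$ be its size and let $s,s'$ be the sums of $z_t,y_t$ over it. Put

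$$\ell_{t,k}=\frac{\Pr(s'\mid s)}{q_n(s')}=G_n(\rho;s,s'),\qquad L'=\prod_{t,k}\ell_{t,k}.$$

Write $s_t=(s_{t,k})_k$. Given $s_{\le t}$ and $y_{<t}$, the vector $y_t$ has mass function $2^{-N}\prod_k\ell_{t,k}$. The joint mass function of all $s_t$ and $y_t$ is therefore

$$2^{-NT}L'\prod_t\Pr(s_t\mid s_{<t},y_{<t}).$$

Multiply by $L/L'$, sum over the $s_t$, and then sum over $y$. This gives $E_{P^\circ}[L/L']\le1$. So $L\le M^{\varepsilon/4}L'$ with probability $1-o(1)$.

**Step 3: the contribution of a cluster.** We claim that $\ln L'\le(1+o(1))TKc$ with $P^\circ$-probability $1-o(1)$.

Let $\rho<1$. By (3) and orthonormality, $E\ell_{t,k}=\sum_{j\le n}\rho^{2j}\le1/(1-\rho^2)$. Also $E[1/\ell_{t,k}]\le1$. Thus $\ln\ell_{t,k}$ has exponential tails, uniformly in $n$.

Given $s$, the sum $s'$ has mean $\rho s$ and variance $n(1-\rho^2)$. Applying (1) to the numerator and denominator of $\ell_{t,k}$ shows that

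$$\ln\ell_{t,k}-\Big[c+\frac{s'^2}{2n}-\frac{(s'-\rho s)^2}{2n(1-\rho^2)}\Big]\to0$$

in probability as $n\to\infty$. The bracket has mean $c$ and a bounded second moment. By uniform integrability, $E\ln\ell_{t,k}=c+o(1)$ uniformly over $n\ge\gamma$.

The clusters of one epoch are independent, so $\sum_k\ln\ell_{t,k}$ has variance $O(K)$. By Minkowski's inequality, $\ln L'$ has standard deviation $O(T\sqrt K)=o(TK)$. Chebyshev's inequality proves the claim.

Let $\rho=1$. Then $s'=s$, and (2) gives $\ln L'\le T\Delta/2+\sum_tW_t$. Here $EW_t\le K$ and $c\to\infty$, so Markov's inequality proves the claim.

**Step 4: conclusion.** Steps 2 and 3 give $P^\circ(L\le\Lambda)\to1$. By (4), the average of $P_h(L>\Lambda)$ over $h$ tends to zero.

By Bessel's inequality, a fixed one-dimensional representation has $R^2\ge\rho^2/4$ for at most four choices of $h^*$. Therefore

$$\frac1M\sum_hP_h(R^2\ge\rho^2/4,\ L\le\Lambda)\le\frac{4\Lambda}M\to0.\qquad\square$$

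### A.4. Proof of Theorem 1: Upper Bound

Fix any problem of size $M$. Let $\beta(h)=\langle h,\varphi\rangle$, so that the span of $h$ has $R^2=\beta(h)^2$. Put $n=\lfloor N/K\rfloor$, which tends to infinity.

The frozen partition is independent of the classes. Let $g_k$ be the class sum of cluster $k$ divided by $\sqrt{n_k}$. Given the classes, the variables $Y_{t,k}(h)$ are independent over $(t,k)$, with mean $\beta(h)g_k$ and variance $1-\beta(h)^2$.

**The case $\rho=1$.** Freeze the labels, and output any $h$ whose cluster sums are the same in all epochs. The function $h^*$ qualifies. By (1), a function with $|\beta(h)|<1/2$ qualifies with probability at most $(C'/\sqrt n)^{K(T-1)}$, for an absolute constant $C'$. Since $\ln(\sqrt n/C')=(1+o(1))c$, a union bound shows that $T=1+\lceil(1+\varepsilon)\ln M/(Kc)\rceil$ suffices for every fixed $\varepsilon>0$.

**The case $\rho<1$.** Fix $\varepsilon\in(0,c/3)$. Run Algorithm 1 with $T=\lceil\ln M/((c-3\varepsilon)K)\rceil$, which tends to infinity.

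*The true feature has a high score.* For $h=h^*$ we have $EY_{t,k}^2=1$, and hence

$$E\,\mathrm{sc}(\bar Y_{t,k},Y_{t,k})=-\frac{E(\rho g_k-\bar Y_{t,k})^2}{2(1-\rho^2)}.$$

Clipping is 1-Lipschitz and $Eg_k^4\le3$. The numerator is therefore at most $2/(t-1)+6/A^2$ for $t\ge2$, and it is at most 1 for $t=1$. Choose a constant $A$ so large that eventually $ES(h^*)\ge-\varepsilon TK/2$.

Each score has a bounded second moment and different clusters are independent. Thus $\mathrm{Var}\,S(h^*)=O(KT^2)$, and $S(h^*)\ge-\varepsilon TK$ with probability $1-o(1)$.

*Weak features have low scores.* Completing the square gives

$$\mathrm{sc}(\mu,y)=\frac{\mu^2}{2\rho^2}-\frac{\rho^2(y-\mu/\rho^2)^2}{2(1-\rho^2)}.$$

So $y\mapsto e^{\mathrm{sc}(\mu,y)}$ is Lipschitz, uniformly over $|\mu|\le A$. Its mean under $\mathcal N(0,1)$ is $\sqrt{1-\rho^2}=e^{-c}$ for every $\mu$.

Suppose that $|\beta(h)|\le\beta_0\le1/2$. The Wasserstein bound of A.1 gives a constant $C_A$, depending only on $A$ and $\rho$, such that

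$$E\big[e^{\mathrm{sc}(\bar Y_{t,k},Y_{t,k})}\mid\text{classes, earlier epochs}\big]\le e^{-c}+C_A\big(n^{-1/2}+\beta_0(1+|g_k|)\big).$$

With probability $1-o(1)$, $\sum_k|g_k|\le2K$. On this event, iterated conditioning and AM–GM give

$$E[e^{S(h)}\mid\text{classes}]\le\big(e^{-c}+C_A(n^{-1/2}+3\beta_0)\big)^{TK}\le e^{-(c-\varepsilon)TK},$$

provided that $\beta_0$ is a small enough constant and $n$ is large. The probability that some such $h$ has $S(h)\ge-\varepsilon TK$ is thus at most $Me^{-(c-2\varepsilon)TK}+o(1)=o(1)$. Hence $|\beta(\hat h)|>\beta_0$ with probability $1-o(1)$.

*Refinement.* Condition on such an $\hat h$, on the classes and on the arrival orders. The weighted mean of $h$ in step 4 is an average of $NJ$ independent variables in $[-1,1]$. Its expectation is $\tau\beta(h)$, where $\tau$ does not depend on $h$ and

$$\big|\tau-(1-K\gamma/N)\beta(\hat h)\big|\le2\gamma/N\le1/K.$$

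The error term comes from the cyclically labeled instances that receive label 1 or 2. Eventually $|\tau|\ge\beta_0/3$.

By Hoeffding's inequality, $J=O(1+\ln M/N)$ rounds make all $M$ means accurate to within $\beta_0\rho/12$ with probability $1-o(1)$. The output then has $|\beta(h)|\ge\rho/2$.

All labelings used are $\gamma$-constrained, and $J=o(\ln M/K)$. Since $\varepsilon$ was arbitrary, the upper bound follows. $\square$

### A.5. Proof of Theorem 2

We use a truncated second moment argument, a standard tool for planted models (see [4]). The additional difficulty is that the learner influences the truncation event, so we must show that it cannot make truncation likely.

**Step 1: stopping.** Include $u$ among the hidden variables. Under $Q$ it is independent of everything else. Set $B=2TK/\delta$ and

$$\chi_t=\mathbf 1\{W_1+\dots+W_t\le B\},\qquad L_t=\prod_{s\le t}\prod_j\big(1+\chi_sz_{s,j}\varphi_u(x_{s,j})\big).$$

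The indicator $\chi_t$ is determined before epoch $t$. Hence $L_t$ is a $Q$-martingale of mean one, and $\tilde P=L_T\cdot Q$ is a probability measure. It agrees with $P$ on $\{\chi_T=1\}$, so

$$P(R^2\ge\varepsilon)\le\tilde P(\chi_T=0)+\tilde P(R^2\ge\varepsilon).\tag{5}$$

**Step 2: two copies.** Under $Q$, draw a second, primed copy of $u$ and of the hidden chain, conditionally independent of the first given the transcript. The joint law can be generated forward in time. In epoch $t$, draw $a_t$, then two independent permutations compatible with $a_t$, and then the views.

Put $Z_t=L_tL_t'$ and $r=\langle\varphi_u,\varphi_{u'}\rangle$, so that $|r|\le\lambda$. Averaging over the views of epoch $t$ multiplies $Z_{t-1}$ by

$$U_t=\prod_j\big(1+\chi_t\chi_t'\,r\,z_{t,j}z'_{t,j}\big).$$

Averaging $U_t$ over the two permutations gives a product of the kernels (3), one for each cluster. By Lemma 1, this product is at most $e^{\Gamma_t}$ for either of the choices

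$$\Gamma_t=\chi_t\chi_t'\frac\lambda{1-\lambda}\Big(K+\frac{W_t+W_t'}2\Big),\qquad\Gamma_t=\chi_t\chi_t'\,\frac{\Delta+W_t+W_t'}2.$$

Use the choice that attains the minimum in the definition of $\Gamma$. Then $\Gamma_t$ is determined before epoch $t$, and $\sum_t\Gamma_t\le\Gamma$ because $\sum_t\chi_tW_t\le B$ for each copy. The process $Z_t\exp(-\sum_{s\le t}\Gamma_s)$ is a supermartingale. This proves the first of the bounds

$$E[Z_t\mid u,u']\le e^\Gamma\ \text{ always},\qquad E[Z_t\mid u,u']\le2\ \text{ if }|r|\le\eta.\tag{6}$$

The second follows from $U_t\le(1+\eta)^N$ and $NT\eta\le1/4$.

**Step 3: classes at different positions stay nearly uncorrelated.** Define the $N\times N$ matrices

$$\Sigma_t=E_Q[L_t(z_tz_t^\top-I)\mid\mathcal T_t],\qquad\Sigma_t^-=E_Q[L_{t-1}(z_tz_t^\top-I)\mid\mathcal T_{t-1},a_t].$$

We have $\Sigma_0=0$. The matrix $\Sigma_t^-$ is an average of simultaneous row and column permutations of $\Sigma_{t-1}$, so $\|\Sigma_t^-\|_F\le\|\Sigma_{t-1}\|_F$.

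Let $\Xi_t=(z_t^\top z_t')^2-N$, so that $|\Xi_t|\le N^2$. By conditional independence of the two copies,

$$E\|\Sigma_t\|_F^2=E[Z_t\Xi_t],\qquad E\|\Sigma_t^-\|_F^2=E[Z_{t-1}\Xi_t].$$

Therefore

$$E\|\Sigma_t\|_F^2-E\|\Sigma_{t-1}\|_F^2\le E[(Z_t-Z_{t-1})\Xi_t].$$

On $\{|r|\le\eta\}$, average over the views first and use $|U_t-1|\le2N\eta$. By (6), this event contributes at most $4N^3\eta$. Its complement contributes at most $2N^2pe^\Gamma$, again by (6). Summing over epochs gives

$$E\|\Sigma_t\|_F^2\le4TN^3\zeta\le1\qquad(t\le T).$$

**Step 4: stopping is unlikely.** The projection $\Pi_t$ is determined by $\mathcal T_t$, and $\|\Pi_t\|_F\le\sqrt K$. Hence

$$E_{\tilde P}W_{t+1}=E_Q[L_t\operatorname{tr}\Pi_t]+E_Q\langle\Pi_t,\Sigma_t\rangle_F\le K+\sqrt K\le2K.$$

By Markov's inequality, $\tilde P(\chi_T=0)\le2TK/B=\delta$.

**Step 5: the representation.** The projection $\Pi_V$ is determined by $\mathcal T_T$ and has Hilbert–Schmidt norm at most $\sqrt m$. By Cauchy–Schwarz and (6),

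$$E_{\tilde P}R^2=E_Q\big\langle\Pi_V,\,E_Q[L_T\,\varphi_u\otimes\varphi_u\mid\mathcal T_T]\big\rangle_{HS}\le\sqrt{m\,E[Z_Tr^2]}\le\sqrt{m(2\eta^2+pe^\Gamma)}\le\sqrt{m\zeta}.$$

Markov's inequality and (5) complete the proof. $\square$

### A.6. Proof of Corollary 1

Apply Theorem 2 with $\delta=1/2$, $m=N$ and $\varepsilon=1/N$. Since $T\le N$, it suffices to show $\zeta\le N^{-6}$. Note that $N^{-6}\ge e^{-0.06d}$.

(a) Distinct parities are orthogonal, so we take $\lambda=1$, $\eta=0$ and $p=1/(2^d-1)$. Then $\Gamma=TK(9+\ln(N/K))/2\le d/2$, and $\zeta\le2e^{-0.19d}\le N^{-6}$.

With two views, the coordinatewise products of the pairs are independent and uniform on the subgroup $\{\varphi_u=1\}\cong\mathbb F_2^{d-1}$. They fail to span it with probability at most $2^{d-1-N}$. When they span it, Gaussian elimination finds $u$.

(b) With $\theta=u^\top u'$,

$$\langle\varphi_u,\varphi_{u'}\rangle=\tfrac12\big(e^{-\omega^2(1-\theta)}-e^{-\omega^2(1+\theta)}\big).$$

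The spherical cap bound [17] gives $\Pr(|\theta|\ge1/2)\le2e^{-d/8}$. We may therefore take $\lambda=1/2$, $\eta=N^{-6}/2$ and $p=2e^{-d/8}$. Then $\Gamma\le5TK\le d/20$, and $pe^\Gamma\le2e^{-0.075d}\le N^{-6}/2$.

With two views, let $\mathcal F$ consist of the $\varphi_v$ for $v$ in a $1/(8\omega)$-net of the sphere, of size at most $(1+16\omega)^d$. Since $\|\varphi_u-\varphi_v\|\le\omega\|u-v\|$, some member has $\langle\varphi_v,\varphi_u\rangle\ge\|\varphi_u\|^2-1/8\ge1/3$. Proposition 1(i) with $O(d\ln\ln N)$ pairs gives $R^2\ge\langle\hat f,\varphi_u\rangle^2\ge1/10$. $\square$

### A.7. Proof of Theorem 3

**Lower bound.** Let $u$ be uniform on the sphere. Let $Q'$ be the law of the process in which $z_t$ is redrawn uniformly in every epoch, and the views are then drawn from their class-conditional laws. Under $Q'$ the transcript is independent of $u$. Given the transcript and $u$, the $z_{t,j}$ are independent with means $\tanh(u^\top x_{t,j})$.

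Let $J_t$ be the KL divergence between the laws of $(u,\mathcal T_t,z_1,\dots,z_t)$ under $P$ and $Q'$. Then $J_1=0$. In later epochs the two transition laws differ only in that $P$ conditions the class vector on its cluster sums. By the chain rule and (2),

$$J_{t+1}\le J_t+\Delta/2+E_P\|\Pi_tz_t\|^2.\tag{7}$$

Let $X$ be the $N\times d$ matrix of views in epoch $t$, and let $\mathcal G=\{\|X\|\le3\sqrt N\}$. Under $P$, $X$ is marginally a standard Gaussian matrix. The bound $\Pr(\|X\|>\sqrt N+\sqrt d+s)\le e^{-s^2/2}$ [10] gives $P(\mathcal G^c)\le e^{-N/2}$.

For $w\in\mathbb R^N$, the function $u\mapsto w^\top\tanh(Xu)$ is odd and has Lipschitz constant at most $\|w\|\|X\|$. A mean-zero $\ell$-Lipschitz function $f$ on the sphere satisfies $Ee^f\le e^{\ell^2/(2(d-1))}$ [16]. Together with Hoeffding's lemma, this gives on $\mathcal G$

$$E_{Q'}[e^{w^\top z_t}\mid\mathcal T_t]\le\exp\Big(\frac{\|w\|^2}2\Big(1+\frac{9N}{d-1}\Big)\Big)\le e^{19\alpha\|w\|^2/2}.$$

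Take $w=\Pi_tg/\sqrt{38\alpha}$ and average over a standard Gaussian vector $g$. We obtain

$$E_{Q'}\exp\big(\mathbf 1_{\mathcal G}\|\Pi_tz_t\|^2/(76\alpha)\big)\le2^{K/2}.$$

The Donsker–Varadhan inequality now gives

$$E_P\|\Pi_tz_t\|^2\le76\alpha(J_t+K/2)+Ne^{-N/2}.$$

Insert this in (7) and use $\Delta\ge K\ge1$. We get $J_{t+1}+\Delta\le77\alpha(J_t+\Delta)$, and hence $J_T+\Delta\le(77\alpha)^{T-1}\Delta$.

The event $|\hat u^\top u|\ge1/2$ has probability at least $3/4$ under $P$ and at most $2e^{-d/8}$ under $Q'$. By data processing, $J_T\ge\frac34(\frac d8-\ln2)-\ln2$. Since $\Delta\ge\ln(2e)$, it follows that $J_T+\Delta\ge d/11$. This proves the lower bound.

**Upper bound.** Use the labels $\pm1$, and call the first $n=\lfloor N/2\rfloor$ arrivals of each epoch *early*. Let $w_1$ be a uniform unit vector. For $t\ge2$, let $w_t$ be the direction of

$$v_t=\frac1n\sum_{j\le n}a_{t,j}x_{t,j}.$$

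In epoch $t$, early arrivals receive independent fair labels, and the others receive $\operatorname{sign}(w_t^\top x)$. Put $\theta_t=w_t^\top u$.

For a view $x$ of class $z$, the vector $zx$ has law $(1+\varphi_u)D$ for either value of $z$. Let $y$ be standard Gaussian, with distribution function $\Phi$. For a unit vector $w$ with $w^\top u=\theta\in[0,1)$,

$$\psi(\theta):=E[z\operatorname{sign}(w^\top x)]=E\Big[\tanh|y|\Big(2\Phi\Big(\frac{\theta|y|}{\sqrt{1-\theta^2}}\Big)-1\Big)\Big].$$

The function $\psi$ is odd and strictly increasing on $[-1,1]$. By concavity of $\Phi$ on $[0,\infty)$, we have $|\psi(\theta)|\ge c_0|\theta|$ with $c_0=E[\tanh|y|(2\Phi(|y|)-1)]>0$. Put $c_1=E[y\tanh y]\in(0,1)$ and $c_2=c_0c_1/4$.

Condition on the classes, on all earlier epochs, and on the order and early views of epoch $t$. This fixes $w_t$. We can write $v_{t+1}=\mu u+\xi$ with $\xi\sim\mathcal N(0,(I-uu^\top)/n)$.

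Let $F$ be the fraction of the early arrivals of epoch $t+1$ that were not early in epoch $t$. Then $EF\ge1/2$ and $\mathrm{Var}\,F\le1/(4n)$. Given the new order, $\mu$ is an average of $n$ independent variables, each with second moment one, and its mean is $c_1\psi(\theta_t)F$. Hence $|E\mu|\ge2c_2|\theta_t|$ and $\mathrm{Var}\,\mu\le4/N$.

By Chebyshev's inequality and the $\chi^2$ tail bound, $|\mu|\ge c_2|\theta_t|$ and $\|\xi\|^2\le6/\alpha$, except with probability at most $4/(c_2^2N\theta_t^2)+e^{-d/8}$. In that case

$$\theta_{t+1}^2=\frac{\mu^2}{\mu^2+\|\xi\|^2}\ge\min\Big\{\frac12,\ \frac\alpha C\,\theta_t^2\Big\},\qquad C=\frac{12}{c_2^2}.$$

With probability at least $0.9$, $\theta_1^2\ge1/(100d)$. Let $\alpha\ge2C$ and $T=1+\lceil\ln(50d)/\ln(\alpha/C)\rceil$. Summing the geometric series of failure probabilities shows that $\theta_T^2\ge1/2$, except with probability at most

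$$0.1+\frac{800}{c_2^2\alpha}+Te^{-d/8}.$$

This is at most $1/4$ when $\alpha_0$ and $d_0$ are large enough.

**Two views.** Apply Proposition 1(i) to the functions $\operatorname{sign}(v^\top x)$, with $v$ in a $0.1$-net of the sphere of size at most $21^d$. Their correlations with the signal are $\psi(v^\top u)$, and the best is at least $\psi(0.99)$. For large $\alpha_0$, the error term is smaller than $\psi(0.99)^2-\psi(1/2)^2$. The selected $v$ then satisfies $|v^\top u|\ge1/2$. $\square$
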